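# Lim's Theorem without Compact Values: Mappings of Bounded Range in Complex, Uniformly Smooth, $q$-Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We ask in which Banach spaces every Hausdorff nonexpansive mapping, defined on the whole space and having nonempty closed values in a bounded set, has a fixed point. We give a complete answer for complex spaces that are uniformly smooth and $q$-uniformly convex. Such a space has this property if and only if it is the direct sum of a Hilbert space and a finite-dimensional space, with a norm invariant under all rotations of the Hilbert summand. Under the same smoothness and convexity assumptions, we also classify real $\ell_2$-sums of two infinite-dimensional spaces. For the remaining real spaces in this class, we characterize a weaker, approximate property through their norm-one projections onto hyperplanes. An example shows that $q$-uniform convexity cannot be relaxed to uniform convexity. Our fixed point free mappings are not required to have convex values.

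**Keywords:** *multivalued nonexpansive mapping, Hausdorff distance, noncompact values, contractive projection, sunny retraction, equilibrium problem*

## 1. Introduction

Let $X$ be a Banach space and let $\rho$ be the Hausdorff distance. Call a multivalued mapping $T$ on $X$ *admissible* if its values are nonempty closed subsets of one bounded set and
$$\rho(Tx,Ty)\le\|x-y\|\qquad\forall x,y\in X.$$
We study the problem

$$\text{Find } x^*\in X \text{ such that } x^*\in Tx^*.\tag{FP}$$

We say that $X$ has *property (L)* if (FP) is solvable for every admissible $T$.

Problem (FP) underlies projection methods for equilibrium problems. Van Thang (2023) assumes that the diagonal subdifferential $A(x)=\partial_2f(x,\cdot)(x)$ is Hausdorff Lipschitz, and chooses each new subgradient close to the preceding one. The existence of a solution is a hypothesis there. Moreover, Lipschitz continuity forces a quasimonotone operator to be single-directional (Aussel et al., 2009). To allow truly multivalued operators, one should impose monotonicity only on the selected pairs of subgradients, for instance by requiring $I-\lambda A$ to be Hausdorff nonexpansive. Subdifferentials in infinite dimensions need not be compact, so this leads to (FP) with noncompact values.

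Multivalued contractions need no compactness (Nadler, 1969), and Anh et al. (2005) applied the contraction principle to multivalued variational inequalities. The classical theorems for nonexpansive mappings do need it. Markin (1968), Lami Dozo (1973) and Lim (1974) treated compact values in Hilbert, Opial and uniformly convex spaces, respectively. Later developments are surveyed by Domínguez Benavides and Gavira (2010). Pasicki (2021) requires compactness only at asymptotic centers, and Rieger and Weth (2015) study the related relaxed one-sided Lipschitz inclusions. For single-valued mappings, a recent preprint obtains the fixed point property in every reflexive space (OpenAI, 2026).

Our aim is to determine the spaces in which compactness can be dropped. For uniformly smooth, $q$-uniformly convex spaces we prove the following.

- A complex space has property (L) exactly when $X=H\oplus F$, where $H$ is a Hilbert space, $\dim F<\infty$, and $\|h+f\|$ depends only on $\|h\|$ and $f$ (Theorem 13).
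- A real $\ell_2$-sum of two infinite-dimensional spaces has property (L) exactly when it is the $\ell_2$-sum of a Hilbert space and a finite-dimensional space (Theorem 14).
- In every real space of this class, contractive projections onto hyperplanes decide whether all admissible mappings have approximate fixed point sequences of arbitrarily small diameter (Corollary 9).

Thus the answer is isometric. Some non-Hilbert spaces have property (L), while some spaces arbitrarily close to $\ell_2$ do not. We do not decide the question for convex values in all uniformly convex spaces.

Several ideas come from earlier work. Algorithm 1 uses Nadler's selection. Lemma 6 formalizes Besicovitch's strategy in the lion and man problem (Littlewood, 1953). The first part of Lemma 7 adapts the optimal sets of Beauzamy and Maurey (1977). Lemma 12 is essentially the decomposition into Hilbert components of Kalton and Wood (1976), and we include a proof.

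Section 2 collects definitions and known facts. Section 3 presents the algorithm and the existence theorem. Section 4 constructs mappings without fixed points, Section 5 contains the classification, and Section 6 gives examples.

## 2. Preliminaries

A complex space is also regarded as a real one, and $X^*$ denotes the real dual. We write $B$ and $B^\circ$ for the closed and open unit balls, and $J$ for the subdifferential of $\frac12\|\cdot\|^2$. Throughout, $X$ is uniformly convex.

**Definition 1.** A functional $\ell\in X^*$ is *contractive* if there is $r\in X$ with $\ell(r)=1$ and
$$\|w-\ell(w)r\|\le\|w\|\qquad\forall w\in X.$$
We call $r$ its *direction*, and denote the set of contractive functionals by $\mathcal B$.

The point $w-\ell(w)r$ is the unique point of least norm on the line $w+\mathbb Rr$. Hence
$$\ker\ell=\{w:\ \|w+sr\|\ge\|w\|\ \ \forall s\in\mathbb R\},\tag{1}$$
so $r$ determines $\ell$. The retraction $x\mapsto x-(\ell(x)-t)_+r$ onto $\{\ell\le t\}$ is nonexpansive, because it changes a difference $w$ into $w-\theta\ell(w)r$ with $\theta\in[0,1]$.

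**Definition 2.** A decreasing sequence $(S_n)$ of nonempty bounded closed sets is *stationary* if, for each $\ell\in\mathcal B$, the number $\sup_{S_n}\ell$ does not depend on $n$. Its *escape radius* is $\inf_{p\in X}\lim_n d(p,S_n)$.

**Definition 3.** The space $X$ is *nearly Euclidean* if $X=H\oplus F$, where $H$ is a Hilbert space in the norm of $X$, $\dim F<\infty$, and $\|h+f\|=\|h'+f\|$ whenever $h,h'\in H$, $f\in F$ and $\|h\|=\|h'\|$.

**Definition 4.** Let $X$ be smooth. A nonempty set $W$ is a *sunny retract* if there is a map $Q_W:X\to W$ with
$$\langle J(w-Q_Wy),\,y-Q_Wy\rangle\le0\qquad\forall y\in X,\ w\in W.\tag{2}$$

The map $Q_W$ is unique and nonexpansive, and its fixed point set is $W$. Hence $W$ is closed and convex (see Bruck, 1973).

**Lemma 1** (see Phelps, 1993; Zălinescu, 1983).

(a) *$X$ is reflexive, and $\|\cdot\|^2$ is uniformly convex on bounded sets.*

(b) *Every $\phi\in X^*$ belongs to $Jw$ for exactly one $w$, and $w$ depends continuously on $\phi$.*

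(c) *A continuous convex function on $X$ is Gâteaux differentiable on a dense set.*

(d) *If $X$ is uniformly smooth, then $J$ is single-valued and uniformly continuous on bounded sets.*

(e) *A nonempty bounded closed convex subset of a Hilbert space has a strongly exposed point.*

**Lemma 2** (Reich, 1980). *In a uniformly smooth space, the fixed point set of a nonexpansive map $X\to X$, if nonempty, is a sunny retract.*

## 3. Anchored selection algorithm and existence of fixed points

In this section we assume:

$(M_1)$ $X$ is $q$-uniformly convex: its modulus of convexity satisfies $\delta_X(\varepsilon)\ge c\varepsilon^q$ for some $c>0$ and $q\ge2$.

$(M_2)$ $X$ is uniformly smooth.

Fix an admissible $T$ and a closed ball $D$, of diameter $d>0$, that contains its range. For a sunny retract $W$ and $y\in D$, put
$$e_W(y)=d(y,TQ_Wy),\qquad R_W(y)=y-Q_Wy.$$

**Algorithm 1.** *Take $y^0\in D$ and $\varepsilon$ with $e_W(y^0)<\varepsilon\le2d$. Choose $z^0\in TQ_Wy^0$ with $\|z^0-y^0\|<\varepsilon$. Put $\mu=\varepsilon/(4d)$ and $n=0$.*

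*Step 1.* Compute $y^{n+1}=\mu y^0+(1-\mu)z^n$.

*Step 2.* Select $z^{n+1}\in TQ_Wy^{n+1}$ such that
$$\|z^{n+1}-z^n\|\le\frac{1-\mu/2}{1-\mu}\,\|Q_Wy^{n+1}-Q_Wy^n\|.$$

*Step 3.* Increase $n$ by one and repeat from Step 1.

**Remark.** Step 2 is possible because its constant exceeds the Lipschitz constant of $T$. It is the rule used for subgradients in Step 4 of Van Thang (2023), and it needs no compactness.

**Lemma 3.** *Assume $(M_1)$ and $(M_2)$, and let $W$ be a sunny retract.*

(a) *If $u=y-y'$ and $v=Q_Wy-Q_Wy'$, then $c\|u-v\|^q\le\|u\|^{q-1}(\|u\|-\|v\|)$.*

(b) *Let $(W_i)$ be a chain of sunny retracts, all meeting one bounded set. Then $W_\infty=\bigcap W_i$ is a sunny retract, and $Q_{W_\infty}y$ lies in the closure of $\{Q_{W_i}y\}$ for every $y$.*

(c) *Let $\ell\in\mathcal B$, $w_0\in W$ and $t_0>\ell(w_0)$. For $t\ge t_0$, the set $W_t=W\cap\{\ell\le t\}$ is a sunny retract. If $\ell(Q_{W_t}y)<t$, then $Q_{W_t}y=Q_Wy$. Moreover, $Q_{W_t}y$ is continuous in $t$, uniformly for $y\in D$.*

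*Proof.* (a) Adding two instances of (2) gives $\|v\|^2\le\langle Jv,u\rangle$. Hence $\|v\|\le\|u\|$ and, for $u\ne0$,
$$\|v\|\le\Big\|\frac{u+v}2\Big\|\le\|u\|\Big(1-c\,\frac{\|u-v\|^q}{\|u\|^q}\Big).$$

(b) The points $x_i=Q_{W_i}y$ are bounded. Take an ultrafilter containing every set $\{i:W_i\subset W_j\}$. By Lemma 1(a), the function $\Phi(z)=\lim_i\|x_i-z\|^2$ has a unique minimizer $w$.

The map $Q_{W_j}$ is nonexpansive and fixes $x_i$ whenever $W_i\subset W_j$. Thus $\Phi(Q_{W_j}w)\le\Phi(w)$, and so $w\in W_\infty$. Minimality and Lemma 1(d) give $\lim_i\langle J(x_i-w),z\rangle=0$ for every $z$. By (2),
$$\|x_i-w\|^2\le\langle J(x_i-w),y-w\rangle\to0.$$
Passing to the limit in (2) shows that $w$ satisfies (2) for $W_\infty$.

(c) By strict convexity, $W_t$ is the fixed point set of the average of $Q_W$ and the nonexpansive retraction onto $\{\ell\le t\}$. So Lemma 2 applies.

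Let $x=Q_{W_t}y$. If $\ell(x)<t$ and $w\in W$, then $x+s(w-x)\in W_t$ for small $s>0$. Hence (2) holds for all $w\in W$, and $x=Q_Wy$.

Now let $t<t'$ and $x'=Q_{W_{t'}}y$. The point
$$\tilde x=x'+\frac{t'-t}{t'-\ell(w_0)}(w_0-x')$$
belongs to $W_t$. Two applications of (2) yield
$$\|x'-x\|^2\le\langle J(x'-x),y-x\rangle\le\langle J(x'-x)-J(\tilde x-x),\,y-x\rangle.$$
For $y\in D$, all these points are bounded and $\|\tilde x-x'\|=O(t'-t)$. Lemma 1(d) finishes the proof. ∎

Define
$$g(W)=\sup\Big\{\limsup_k\|R_W(y_k)\|:\ y_k\in D,\ e_W(y_k)\to0\Big\}.$$
The next lemma is the key estimate. Its constant does not depend on $W$.

**Lemma 4.** *Assume $(M_1)$ and $(M_2)$. There is $M=M(c,q,d)$ with the following property. For every sunny retract $W$, there are $y_k\in D$ with $e_W(y_k)\to0$, and*
$$\|R_W(y)\|\le g(W)+M\,e_W(y)^{1/q}\qquad\forall y\in D.\tag{3}$$

*Proof.* Run Algorithm 1 from $y^0=y$. Put $u_n=y^{n+1}-y^n$ and $v_n=Q_Wy^{n+1}-Q_Wy^n$. Then
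$$\|u_0\|<\varepsilon,\qquad\|u_{n+1}\|\le(1-\mu/2)\|v_n\|,\qquad\|v_n\|\le\|u_n\|.$$
Consequently,
$$\sum_n\|u_n\|\le\frac{2\varepsilon}\mu=8d,\qquad\sum_n(\|u_n\|-\|v_n\|)\le\sum_n(\|u_n\|-\|u_{n+1}\|)\le\varepsilon.$$
Therefore $y^n\to y^\infty\in D$ and $z^n\to z^\infty\in TQ_Wy^\infty$. We have
$$e_W(y^\infty)\le\mu\|y^0-z^\infty\|\le\varepsilon/4.$$
By Lemma 3(a) and Hölder's inequality,
$$\|R_W(y^\infty)-R_W(y)\|\le\sum_n\|u_n-v_n\|\le c^{-1/q}(8d)^{1-1/q}\varepsilon^{1/q}.$$

Restart from $y^\infty$ with $\varepsilon/2$, then with $\varepsilon/4$, and so on. This produces $y_k\in D$ with $e_W(y_k)\to0$ and $\|R_W(y_k)-R_W(y)\|\le M\varepsilon^{1/q}$, where
$$M=\frac{c^{-1/q}(8d)^{1-1/q}}{1-2^{-1/q}}.$$
Letting $\varepsilon\downarrow e_W(y)$ proves (3). ∎

**Theorem 5.** *Assume $(M_1)$ and $(M_2)$. For every admissible $T$, there is a stationary sequence $(S_n)$ with $d(x,Tx)\le1/n$ on $S_n$. Hence $X$ has property (L) whenever all its stationary sequences have nonempty intersection.*

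*Proof.* Call a sunny retract $W$ *essential* if $g(W)=0$. The space $X$ is essential, and every essential set meets $D+B$.

For a chain of essential sets $W_i$, inequality (3) reads $\|R_{W_i}(y)\|\le Me_{W_i}(y)^{1/q}$. By Lemma 3(b) and the continuity of $T$, this inequality passes to the intersection, which is therefore essential. Zorn's lemma gives a minimal essential set $W$. Put
$$S_n=\{x\in W:\ d(x,Tx)\le1/n\}.$$
These sets are closed, bounded and decreasing. For every sunny retract $V$,
$$d(Q_Vy,TQ_Vy)\le\|R_V(y)\|+e_V(y).\tag{4}$$
Taking $V=W$ shows that each $S_n$ is nonempty.

Fix $\ell\in\mathcal B$ and $n$. We claim that $\sup_{S_n}\ell=\sup_W\ell$. This is clear if $\ell$ is constant on $W$. Otherwise, take any $t_0$ with $\inf_W\ell<t_0<\sup_W\ell$, and consider the sets $W_t$ of Lemma 3(c).

Minimality gives $g(W_{t_0})>0$. For large $t$, we have $Q_{W_t}=Q_W$ on $D$, so $g(W_t)=0$. If $\|Q_{W_t}-Q_{W_{t'}}\|\le\eta$ on $D$, then (3) gives
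$$|g(W_t)-g(W_{t'})|\le\eta+M\eta^{1/q}.$$
Thus $g(W_t)$ is continuous in $t$, and some $t\ge t_0$ satisfies $0<g(W_t)<1/n$.

Choose $y_k\in D$ with $e_{W_t}(y_k)\to0$ and $\|R_{W_t}(y_k)\|\to\gamma\in(0,1/n)$. Put $x_k=Q_{W_t}y_k$. If $\ell(x_k)<t$ for infinitely many $k$, then Lemma 3(c) gives $g(W)\ge\gamma$, a contradiction. For large $k$ we therefore have $\ell(x_k)=t\ge t_0$, and $x_k\in S_n$ by (4). Letting $t_0\uparrow\sup_W\ell$ proves the claim.

Finally, every point of $\bigcap S_n$ is a fixed point, because the values of $T$ are closed. ∎

## 4. Mappings without fixed points

The constructions in this section need only uniform convexity.

A *tree* is a rooted tree with finitely many vertices on each level, each labelled by a point of $X$. We identify vertices with their labels, and edges with segments. For an infinite tree, $E_n$ denotes the union of the edges from level $n$ to level $n+1$.

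**Lemma 6.** *Let $|\cdot|\le\|\cdot\|$ be a nonzero seminorm. Suppose that a bounded infinite tree and positive numbers $\sigma,d_0,d_1,\dots$ satisfy:*

(i) *if $y$ is on level $n$ and $|x-y|\ge d_n$, then some child $a$ of $y$ satisfies $|a-x|-\|a-y\|\ge d_{n+1}$;*

(ii) *$\liminf_nd(p,E_n)\ge\sigma$ for every $p\in X$.*

*Then there is an admissible $T$ such that $d(x_k,Tx_k)\to0$ implies $\liminf_k\|x_k-p\|\ge\sigma$ for every $p$. In particular, $T$ has no fixed point.*

*Proof.* Let $G_n$ consist of the pairs $(x,z)$ for which $z$ lies on an edge $[y,a]$ from level $n$ to level $n+1$ and
$$|a-x|-\|a-z\|\ge d_{n+1}.\tag{5}$$
Each $G_n$ is closed, and the family is locally finite by (ii). So $G=\bigcup G_n$ is closed. It is nonempty by (i), applied at the root with a distant $x$. Let $T$ be the mapping with graph $G$.

Take $(x,z)\in G_n$ and $x'\in X$. Move $x$ straight to $x'$ at unit speed, and simultaneously move $z$ towards $a$ at unit speed. Inequality (5) is preserved. If $z$ reaches $a$, then at that moment $|a-x|\ge d_{n+1}$, so (i) supplies a new edge along which to continue.

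By (ii), every infinite branch has infinite length. Hence only finitely many edges are used, and we end at some $z'\in Tx'$ with $\|z'-z\|\le\|x'-x\|$. Thus $T$ is admissible.

On $G_n$ we have $\|x-z\|\ge d_{n+1}$. So if $z_k\in Tx_k$ and $\|x_k-z_k\|\to0$, the corresponding levels tend to infinity, and (ii) gives the conclusion. ∎

Call $y$ a *center* of a finite set $A$ if it minimizes $\sum_{a\in A}\lambda_a\|a-\cdot\|^2$ for some probability weights $\lambda_a$. Centers commute with translations and dilations. Every point of a segment is a center of its endpoints. A tree is *centered* if each nonterminal vertex is a center of its children.

Every centered infinite tree in a ball $bB$ satisfies condition (i) with $|\cdot|=\|\cdot\|$. To see this, let $\|x-y\|\ge d_n$. If $\|x\|\ge3b+1$, every child satisfies $\|a-x\|-\|a-y\|\ge1$. Otherwise, Lemma 1(a) and the minimality of $y$ give
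$$\sum\lambda_a\|a-x\|^2\ge\sum\lambda_a\|a-y\|^2+\omega,$$
where $\omega>0$ depends only on $d_n$ and $b$. So we may take $d_{n+1}=\min\{1,\omega/(6b+1)\}$.

**Lemma 7.** *Let $S$ be nonempty and bounded, and suppose that $\ell(y)\le\sup_S\ell$ for all $\ell\in\mathcal B$. For every $\eta>0$, there is a finite centered tree with root $y$, leaves in $S+\eta B$, and all vertices in $\operatorname{co}(S\cup\{y\})+\eta B$.*

*Proof.* Let $U$ be the set of roots of finite centered trees with leaves in $S+\frac\eta4B^\circ$. It contains all centers of its finite subsets, so it is convex. It is open because trees can be translated. We first show that $y\in\overline U$.

Suppose not. After a translation, assume $0\in U$, and let $\pi$ be the gauge of $U$. Then $\pi(y)>1$. By Lemma 1(c), $\pi$ has a Gâteaux derivative $\ell$ at a point $y'$ so close to $y$ that $\pi(y')>0$ and $\ell(y)>1$. Also $\ell\le1$ on $U$, and hence on $S$. It suffices to prove that $\ell$ is contractive.

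Put $u=y'/\pi(y')$, so that $u\notin U$. If $\ell(w_i)<0$ for finitely many vectors $w_i$, then all the points $u+tw_i$ lie in $U$ for small $t>0$. So $0$ is not a center of the $w_i$. It follows that the convex hull of
$$\Omega=\bigcup_{\ell(w)<0}Jw$$
does not contain $0$. By Lemma 1(b), $\Omega$ is open. Separation gives $r\in X$ with $\langle\phi,r\rangle<0$ for all $\phi\in\Omega$.

Consequently, $\|w-sr\|\ge\|w\|$ whenever $s\ge0$ and $\ell(w)<0$. By continuity, and by replacing $w$ with $-w$, this holds for all real $s$ when $\ell(w)=0$. In particular $\ell(r)\ne0$, and $\ell$ is contractive. This contradiction proves $y\in\overline U$.

After a small translation, we obtain a finite centered tree $\tau$ with root $y$ and leaves in $A=S+\frac\eta2B^\circ$. Choose $N$ so large that $(\tau-y)/N\subset\frac\eta2B$. Starting at $y$, attach the tree $z+(\tau-y)/N$ to every current leaf $z$, and do this $N$ times. After $k$ steps, the leaves have the form
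$$y+\frac1N\sum_{i\le k}(a_i-y),\qquad a_i\in A.$$
So all vertices lie in the required set, and the final leaves lie in $\operatorname{co}A$. Finally, split each leaf along segments in $\operatorname{co}A$ until points of $A$ are reached. ∎

**Theorem 8.** *If a uniformly convex space has a stationary sequence with positive escape radius, then the conclusion of Lemma 6 holds for some $\sigma>0$. In particular, property (L) fails.*

*Proof.* Rescale so that $S_1\subset B$. Let $\delta\in(0,1]$ be the escape radius, and put $\lambda=\delta/16$. A finite covering argument shows that each compact set is at distance at least $3\delta/4$ from $S_m$ for all large $m$.

By stationarity, Lemma 7 leads from any point of $S_1$ to any $S_m$, with any prescribed error. We apply it in rounds, with error $2^{-k}\lambda$ in round $k$. Errors inherited from earlier rounds are carried along by translating the new trees, so the total error stays below $\lambda$. By repeating vertices, we give all the trees used in one step the same positive depth.

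We construct two families of finite sets $P'_k$ and $P''_k$, starting from one point of $S_1$. In round $k$, we make two choices.

1. Choose $m$ with $d(S_m,P'_0\cup\dots\cup P'_{k-1})\ge3\delta/4$. Take centered trees leading from the points of $P'_{k-1}$ to a finite set $P'_k\subset S_m+\lambda B$. Let $K'_k\subset2B$ be the union of their edges.

2. Let $L$ be the compact set $\bigcup_{1\le j<k}(K'_j+\lambda P''_j)-K'_k$. Choose $m$ with $d(\lambda S_m,L)\ge3\lambda\delta/4$. Take centered trees leading from the points of $P''_{k-1}$ to a finite set $P''_k\subset S_m+\lambda B$. Let $K''_k\subset2B$ be the union of their edges.

Now form one infinite tree with vertices $y'+\lambda y''$. In round $k$, first move $y''$ through its tree while $y'\in P'_{k-1}$ is fixed. Then move $y'$ through its tree while $y''\in P''_k$ is fixed. This tree is bounded and centered, so condition (i) of Lemma 6 holds.

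The two halves of round $k$ lie in
$$I_k=P'_{k-1}+\lambda K''_k,\qquad I'_k=K'_k+\lambda P''_k.$$
For $j\ne k$, our choices give
$$d(I_j,I_k)\ge\frac{3\delta}4-\lambda-4\lambda\ge\frac{\lambda\delta}2,\qquad d(I'_j,I'_k)\ge\frac{3\lambda\delta}4-\lambda^2\ge\frac{\lambda\delta}2.$$
An open ball of radius $\lambda\delta/4$ therefore meets at most one set of each family. So condition (ii) holds with $\sigma=\lambda\delta/4$. ∎

Restricting $T$ to a ball that contains its range gives a fixed point free self-mapping of that ball.

**Corollary 9.** *Under $(M_1)$ and $(M_2)$, the following are equivalent.*

(a) *For every admissible $T$ and every $\varepsilon>0$, some ball of radius $\varepsilon$ contains a sequence with $d(x_n,Tx_n)\to0$.*

(b) *Every stationary sequence has escape radius zero.*

*Proof.* Theorem 5 gives (b) ⇒ (a), and Theorem 8 gives (a) ⇒ (b). ∎

**Corollary 10.** *Let $X_1,X_2$ be infinite-dimensional subspaces of a uniformly convex space. If every contractive functional vanishes on $X_1$ or on $X_2$, then property (L) fails.*

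*Proof.* By Mazur's construction of basic sequences, choose unit vectors $u_1,v_1,u_2,v_2,\dots$ with $u_j\in X_1$ and $v_j\in X_2$, each at distance at least $1/3$ from the span of its predecessors. Put
$$S_n=\{\pm u_j\pm v_k:\ \max(j,k)\ge n\}.$$
Distinct points of $S_1$ are at distance at least $1/3$, and $\bigcap S_n=\emptyset$. So the sets are closed, and the escape radius is at least $1/6$.

If $\ell$ vanishes on $X_2$, then $\sup_{S_n}\ell=\sup_j|\ell(u_j)|$ for every $n$. The other case is symmetric. Hence $(S_n)$ is stationary, and Theorem 8 applies. ∎

## 5. Classification of spaces with property (L)

**Lemma 11.** *A nearly Euclidean space satisfying $(M_1)$ and $(M_2)$ has property (L).*

*Proof.* Let $P$ be the projection onto $H$ along $F$. For a unit vector $e\in H$, the reflection $x\mapsto x-2\langle Px,e\rangle e$ is an isometry, where the inner product is real. Averaging it with the identity shows that $\langle P\,\cdot,e\rangle$ is contractive.

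If $(S_n)$ is stationary, the sets $PS_n$ therefore have the same closed convex hull. Let $p$ be a strongly exposed point of this hull. There are $x_n\in S_n$ with $Px_n\to p$. Since $\dim F<\infty$, a subsequence of $(x_n)$ converges, and its limit lies in every $S_n$. Apply Theorem 5. ∎

Now let $X$ be complex. Call a unit vector $r$ an *axis* if there is a complex functional $\phi_r$ with $\phi_r(r)=1$ such that $\|w+zr\|$ depends only on $w$ and $|z|$, for $w\in\ker\phi_r$ and $z\in\mathbb C$. In that case $\operatorname{Re}\phi_r$ is contractive with direction $r$, so $\phi_r$ is unique by (1).

**Lemma 12.** *Let $X$ be complex and uniformly convex.*

(a) *Every contractive functional is a positive multiple of $\operatorname{Re}\phi_r$ for some axis $r$.*

(b) *The axes split into classes $\mathcal C_\alpha$ such that $\phi_r(r')=0$ for axes in different classes. Put $H_\alpha=\overline{\operatorname{span}}\,\mathcal C_\alpha$ and $N_\alpha=\bigcap_{r\in\mathcal C_\alpha}\ker\phi_r$. Then $H_\alpha$ is a Hilbert space, $X=H_\alpha\oplus N_\alpha$, and $\|h+w\|$ depends only on $\|h\|$ and $w$, for $h\in H_\alpha$ and $w\in N_\alpha$.*

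*Proof.* (a) Scale $\ell\in\mathcal B$ so that its direction $r$ has norm one, and write $\ell=\operatorname{Re}\phi$. Since $\|ir+sr\|\ge\|ir\|$ for real $s$, equation (1) gives $\ell(ir)=0$. Thus $\phi(r)=1$.

Fix $w\in\ker\phi$ and put $\psi(z)=\|w+zr\|$. For $z\ne0$, the vector $iz^{-1}(w+zr)$ lies in $\ker\ell$. By (1),
$$\psi(z(1+it))\ge\psi(z)\qquad\forall t\in\mathbb R.$$
Apply this $n$ times with $t=\theta/n$ and let $n\to\infty$. We obtain $\psi(e^{i\theta}z)\ge\psi(z)$ for every $\theta$. So $\psi$ is radial, and $r$ is an axis.

(b) Call a finite-dimensional subspace $V$ *round* if it is Hilbertian in the norm of $X$ and has a closed complement $N_V$ such that $U\oplus I$ is an isometry for every unitary $U$ of $V$. Every unit vector $r\in V$ is then an axis, and $\phi_r$ vanishes on $N_V$. Each axis spans a round subspace.

Let $V$ be round, and let $r\notin V$ be an axis. Put
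$$V'=V\oplus\mathbb Cr,\qquad N'=N_V\cap\ker\phi_r,\qquad P=\phi_r(\cdot)r.$$
The isometries $U\oplus I$ and $e^{i\theta P}$ generate a group that preserves $V'$ and fixes $N'$ pointwise. Its closure on $V'$ is compact, so it preserves a Hermitian inner product there.

For this inner product, $N_V\cap V'=V^\perp$, and $P|_{V'}$ is the orthogonal projection onto $\mathbb Cr$. Since $r\notin V$, the functional $\phi_r$ does not vanish on $V^\perp$. Hence $X=V'\oplus N'$. The case $\dim V=1$ also shows that the relation $\phi_r(r')\ne0$ between axes is symmetric.

Suppose now that $\phi_r|_V\ne0$. We claim that $V'$ is round. The Lie algebra of the compact group contains $\mathfrak u(V)$ and $iP$. Relative to $V\oplus V^\perp$, both the off-diagonal block and the last diagonal entry of $P$ are nonzero. The commutator of $iP$ with $iI_V$ is therefore a nonzero off-diagonal element. Conjugating by the unitaries of $V$ and scaling gives all off-diagonal elements. Subtracting from $iP$ then gives the last diagonal entry. So the group is the full unitary group of $V'$, which proves the claim.

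Let the classes $\mathcal C_\alpha$ be the connected components of the relation $\phi_r(r')\ne0$. By induction, each finite connected subset of $\mathcal C_\alpha$ spans a round subspace $V$, and $N_V$ is the intersection of the corresponding kernels. These subspaces form a directed family with dense union in $H_\alpha$. Hence $H_\alpha$ is a Hilbert space.

The projection $P_V$ onto $V$ along $N_V$ has norm one, because $(-I)\oplus I$ is an isometry. For $V\subset V'$, we have $P_V=P_VP_{V'}$, and $P_V$ is orthogonal on $V'$. Thus
$$\|P_{V'}x-P_Vx\|^2=\|P_{V'}x\|^2-\|P_Vx\|^2.$$
So $P_Vx$ converges to some $h\in H_\alpha$, and $x-h\in N_\alpha$. If $x\in H_\alpha$, then $h=x$. This gives the direct sum. The invariance of the norm passes from the round subspaces to $H_\alpha$ by density. ∎

**Theorem 13.** *A complex Banach space satisfying $(M_1)$ and $(M_2)$ has property (L) if and only if it is nearly Euclidean. The "only if" part holds in every complex uniformly convex space.*

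*Proof.* Sufficiency is Lemma 11. Suppose that $X$ is not nearly Euclidean. Then $X$ is infinite-dimensional and, by Lemma 12(b), so is every $N_\alpha$. We choose $X_1$ and $X_2$ according to three cases.

- If some $H_\alpha$ is infinite-dimensional, take $X_1=H_\alpha$ and $X_2=N_\alpha$.
- If there are infinitely many classes, divide them into two infinite families, and let $X_1$ and $X_2$ be their spans.
- Otherwise, there are finitely many classes and each has a finite-dimensional span. Let $X_1=X_2$ be the common kernel of all the $\phi_r$, which has finite codimension.

In each case, both subspaces are infinite-dimensional. By Lemma 12, every contractive functional vanishes on one of them. Corollary 10 shows that property (L) fails. ∎

**Theorem 14.** *Let $X=Y\oplus_2Z$ be a real space satisfying $(M_1)$ and $(M_2)$, with $Y$ and $Z$ infinite-dimensional. Then $X$ has property (L) if and only if $X=H\oplus_2F$, where $H$ is a Hilbert space and $\dim F<\infty$.*

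*Proof.* Sufficiency is Lemma 11. For necessity, define the closed subspaces
$$H_Y=\{r\in Y:\ y\mapsto\langle Jy,r\rangle\text{ is linear on }Y\},\qquad Y_0=\{y\in Y:\ \langle Jy,r\rangle=0\ \ \forall r\in H_Y\}.$$
For $r\in H_Y$, integrating along $y+sr$ gives
$$\|y+r\|^2=\|y\|^2+2\langle Jy,r\rangle+\|r\|^2.$$
So $H_Y$ is a Hilbert space. Taking nearest points in $H_Y$ gives $Y=H_Y\oplus_2Y_0$.

Let $\ell=(\ell_1,\ell_2)$ be contractive with direction $(r_1,r_2)$, and suppose that $\ell_2\ne0$. By (1),
$$(y,z)\in\ker\ell\iff\langle Jy,r_1\rangle+\langle Jz,r_2\rangle=0.$$
Fix $z_0$ with $\ell_2(z_0)=-1$, and put $\kappa=-\langle Jz_0,r_2\rangle$. Then $\kappa\ne0$, because $(0,z_0)\notin\ker\ell$. Since $(y,\ell_1(y)z_0)\in\ker\ell$, we get
$$\langle Jy,r_1\rangle=\kappa\,\ell_1(y)\qquad\forall y\in Y.$$
Thus $r_1\in H_Y$, and $\ell_1$ vanishes on $Y_0$.

Every contractive functional therefore vanishes on $Y_0$ or on $Z$. By Corollary 10, property (L) forces $\dim Y_0<\infty$. The same argument applies to $Z$, which completes the proof. ∎

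## 6. Examples

**Example 1 (equilibrium problems).** Let $C$ be a nonempty bounded closed convex subset of a Hilbert space. Let $f(x,x)=0$, let $f(x,\cdot)$ be convex, and suppose that $A(x)=\partial_2f(x,\cdot)(x)$ is nonempty and bounded for $x\in C$. Suppose also that $I-\lambda A$ is Hausdorff nonexpansive on $C$ for some $\lambda>0$.

Then $T=(I-\lambda A)\circ\Pi_C$ is admissible, and Lemma 11 gives a fixed point $z$. For $x=\Pi_Cz$, we have $z=x-\lambda a$ with $a\in A(x)$. Hence
$$f(x,y)\ge\langle a,y-x\rangle\ge0\qquad\forall y\in C.$$
So the equilibrium problem is solvable without compact values or weak upper semicontinuity. Composition with $\Pi_C$ likewise gives a fixed point of every closed-valued nonexpansive self-mapping of $C$ with nonempty values.

**Example 2 (complex spaces).** Let $1<p<\infty$ and $p\ne2$. By Theorem 13, $\ell_2\oplus_p\mathbb C^n$ has property (L) for every $n$. The spaces $\ell_2\oplus_p\ell_2$, $\ell_p$ and $L_p[0,1]$ do not. Indeed, each of their subspaces of finite codimension contains an isometric copy of $\ell_p^2$.

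**Example 3 (spaces close to $\ell_2$).** Take $p_n\in[3/2,2)$ tending to $2$ as fast as we please. Let $X$ be the $\ell_2$-sum of the real planes $\ell_{p_n}^2$. It satisfies $(M_1)$ and $(M_2)$ (Ball et al., 1994; Day, 1943).

A plane with a one-dimensional $\ell_2$-summand is Euclidean. In the notation of Theorem 14, this gives $H_X=0$, so $X$ fails property (L). If all planes after the $N$-th are replaced by Euclidean ones, the resulting space has property (L). Its Banach–Mazur distance to $X$ tends to $1$ as $N\to\infty$.

**Example 4 (uniform convexity cannot replace $(M_1)$).** For $n\ge0$, put
$$t_n=\frac1{n+1},\qquad s_n=\frac1{\log(n+3)},\qquad d_0=1,\qquad d_{n+1}=\tfrac12\Big(\sqrt{t_n^2+d_n^2}-t_n\Big).$$
Choose a strictly convex $C^1$ function $\Phi$ on $[0,\infty)$ such that $\Phi(0)=\Phi'(0)=0$, $\Phi(1)=1$ and
$$\Phi(s_n)\le1-\Big(\frac{t_n}{t_n+d_{n+1}}\Big)^2\qquad\forall n.\tag{6}$$
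This is possible because $s_n$ decreases to $0$ and $s_0<1$. Give the complex space $X=\ell_2\oplus\mathbb C$ the unit ball
$$\{(h,z):\ \Phi(\|h\|_2)+|z|^2\le1\}.$$
This space is nearly Euclidean. It is uniformly convex and uniformly smooth, since the underlying planar norm is strictly convex and smooth (Day, 1943).

Let $h_n$ be the point at arc length $\sum_{k<n}s_kt_k$ on the polygonal line through the unit vectors $e_1,e_2,\dots$. Build a tree with root $(h_0,1)$ by giving each vertex $(h_n,z)$ the two children
$$\big(h_{n+1},\ z\pm it_nz/|z|\big).$$
The tree is bounded because $\sum t_n^2<\infty$. Since $\sum s_nt_n=\infty$, we have $h_n\rightharpoonup0$. Also $\|h_n\|_2\ge1/\sqrt2$, and the edge lengths tend to zero. So condition (ii) of Lemma 6 holds.

Use the seminorm $|(h,z)|=|z|$. If $|x-y|\ge d_n$, one of the two children $a$ of $y$ satisfies
$$|a-x|\ge\sqrt{t_n^2+d_n^2}=t_n+2d_{n+1}.$$
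By (6), $\|a-y\|\le t_n+d_{n+1}$. Hence condition (i) holds as well, and $X$ fails property (L).

## 7. Conclusions

Among complex, uniformly smooth, $q$-uniformly convex spaces, Lim's theorem extends to all admissible mappings exactly in the nearly Euclidean spaces. An analogous classification holds for real $\ell_2$-sums of two infinite-dimensional spaces in the same class. Both results come from one criterion involving contractive projections onto hyperplanes.

Three questions are not settled here. For general real spaces, Theorems 5 and 8 leave open the case of stationary sequences with empty intersection and escape radius zero. In nearly Euclidean spaces other than Hilbert spaces, we have not treated mappings defined only on a convex subset. Finally, our constructions do not decide whether closed convex values suffice in every uniformly convex space.
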